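# A Short NP-Completeness Proof for Power Control with Single-Stage Interference Cancellation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a set of interfering wireless links with bounded transmit powers, in which each receiver may decode and remove one interfering signal. Karipidis, Yuan and Larsson showed that it is NP-complete to decide whether all links can reach a common signal-to-interference-plus-noise ratio (SINR). We give a short, complete proof of their theorem. It rests on the observation that a single cancelling receiver can force exactly one of three transmitters to exceed its minimum power. The resulting reduction has one link per variable and one per clause, uses a single nonzero gain value, and applies to every fixed positive rational SINR threshold. We also extend it to strictly positive gains and, separately, to multistage cancellation.

*Index Terms*— Computational complexity, interference cancellation, max-min fairness, one-in-three satisfiability, power control

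## 1. INTRODUCTION

When several wireless links share a channel, the power that helps one link disturbs the others. Max-min power control settles this conflict by seeking the largest SINR that every link can attain at once. If the receivers treat interference as noise, a candidate SINR can be tested by linear programming (LP). With interference cancellation (IC), a receiver may instead decode a strong interferer and subtract it. The test then involves a discrete choice at every receiver.

Karipidis, Yuan and Larsson [1] considered *single-stage IC*, in which each receiver removes at most one signal. They expressed the test as a mixed-integer linear programming (MILP) feasibility problem and sketched a proof of its NP-completeness [1, Theorem 1]. Their reduction from 3-satisfiability (3-SAT) combines three mechanisms. Each variable has a pair of coupled links, exactly one of which must cancel the other. Each clause has a link whose interference tolerance tests the literals. A further link per clause uses up the cancellation of the clause receiver. The sketch lists the properties that the gains must have, but omits their values. A later journal paper [2] treats successive IC, including its complexity.¹

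Hardness is also known for neighboring problems. Joint base station association and max-min power control is NP-hard, by a reduction that also has a two-state subnetwork for each variable [3]. Link activation with IC and fixed powers is shown to be NP-hard in [4], using instances in which nothing can be cancelled. That approach is unavailable here, since without cancellation our problem is an LP problem.

In this paper, we let the clause receiver use its cancellation on the variables themselves. Its link gets just enough power to tolerate two interferers at minimum power, while it hears three. It must therefore cancel one, which has to be above minimum power to be decodable, and the other two must stay at the minimum. This is a clause of one-in-three satisfiability. The coupled pairs, the links for negated variables and the auxiliary clause links all become unnecessary, and the verification comes down to two linear inequalities. We retain two ideas from [1]: truth values are represented by high and minimum power, and a clause receiver hears the transmitters of its three literals.

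¹ Only the abstract of [2] was available to us, in part, so our comparisons refer to the proof in [1].

## 2. PRELIMINARIES

We use the model and notation of [1]. There is a set $\mathcal K$ of $K$ links. Transmitter $k$ uses a power $p_k\in[0,P_k]$, and $G_{\ell k}\ge 0$ is the gain from transmitter $\ell$ to receiver $k$. The noise power is normalized to 1. A signal is decodable when its received power is at least $T$ times the sum of the noise and the other signals still present. The gains, the bounds $P_k$ and the threshold $T>0$ are rational.

We need two classical facts. First, the feasibility of a system of rational linear inequalities can be decided in polynomial time [5]. Second, the following problem is NP-complete [6], [7, Problem LO4].²

**Positive 1-in-3-SAT.** *Given Boolean variables and a list of clauses, each a set of three distinct variables without negations, decide whether some assignment makes exactly one variable true in every clause.*

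We call such an assignment *exact*.

² Its hardness also follows from a standard encoding of graph 3-colorability. Take a clause $\{y_{a1},y_{a2},y_{a3}\}$ for each vertex $a$, which selects its color. For each edge $ab$ and color $i$, take a clause $\{y_{ai},y_{bi},z_{abi}\}$ with a fresh variable $z_{abi}$. This clause can be satisfied precisely when $a$ and $b$ do not both have color $i$.

## 3. THE FEASIBILITY PROBLEM WITH SINGLE-STAGE INTERFERENCE CANCELLATION

The problem is to decide whether there are powers $p_k\in[0,P_k]$ such that, for every receiver $k$, some index $m\in\mathcal K$ satisfies

$$G_{mk}p_m\ \ge\ T\Big(1+\sum_{\ell\ne m}G_{\ell k}p_\ell\Big), \tag{1a}$$

$$G_{kk}p_k\ \ge\ T\Big(1+\sum_{\ell\ne m,k}G_{\ell k}p_\ell\Big). \tag{1b}$$

For $m\neq k$, these say that receiver $k$ can decode signal $m$ and then, after removing it, its own signal. For $m=k$, they coincide and give the SINR requirement without IC.

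This is the problem written in MILP form in [1, Eq. (15)]. There, binary variables $x_{mk}$ with $\sum_m x_{mk}=1$ select the index $m$. The inequalities are imposed for all pairs $m,k$, with $M_{mk}(1-x_{mk})$ added to their left-hand sides, where

$$M_{mk}=U\Big(1+\sum_{\ell\ne m}G_{\ell k}P_\ell\Big),\qquad U=\min_{k\in\mathcal K}G_{kk}P_k .$$

A solution of the MILP clearly satisfies (1) at the selected indices. Conversely, a solution of (1) has $T\le U$ by (1b). Then $M_{mk}$ bounds both right-hand sides in (1), so the MILP inequalities for the unselected indices hold as well.

## 4. COMPUTATIONAL COMPLEXITY

The first assertion below is Theorem 1 of [1]. It implies that maximizing the common SINR with single-stage IC is NP-hard.

**Theorem 1.** *The feasibility problem (1) is NP-complete. It remains so for every fixed rational $T>0$, even if all gains belong to $\{0,T\}$ and each receiver hears at most three interferers.*

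*Proof.* Once an index $m$ is given for each receiver, (1) is a system of linear inequalities in the powers. The problem is therefore in NP.

Given an instance of Positive 1-in-3-SAT, let

$$Q=1+2T,\qquad H=(1+T)Q .$$

Create a link with power bound $H$ for each variable, and a link with power bound $Q$ for each clause. Set

$$G_{\ell k}=\begin{cases}T & \text{if } \ell=k, \text{ or } \ell \text{ is a variable of the clause } k,\\ 0&\text{otherwise.}\end{cases}$$

This takes polynomial time.

By (1a), a signal with zero gain cannot be decoded. The receiver of a variable $v$ hears no interference, so its requirement is just

$$p_v\ge 1. \tag{2}$$

Without IC, a clause link $c$ would then need $p_c\ge 1+3T>Q$. Its receiver must therefore cancel one of its variables. Calling that variable $u$ and the other two $v$ and $w$, we can write (1) as

$$p_u\ \ge\ 1+T(p_v+p_w+p_c), \tag{3a}$$

$$p_c\ \ge\ 1+T(p_v+p_w). \tag{3b}$$

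Suppose that an exact assignment exists. Give power $H$ to the true variables, $1$ to the false variables and $Q$ to the clauses, and let each clause cancel its true variable. Then (2) holds, and (3a) and (3b) are the identities $H=1+T(2+Q)$ and $Q=1+2T$.

Conversely, take feasible powers, and declare a variable true when its power exceeds 1. In each clause, (3a) gives $p_u>1$. Since $p_c\le 1+2T$, (3b) gives $p_v+p_w\le2$, so $p_v=p_w=1$ by (2). The assignment is thus exact. ∎

The next two corollaries are not needed for Theorem 1. They show that the reduction depends neither on exactly vanishing gains nor on the limit of one cancellation.

**Corollary 1.** *For every fixed rational $T>0$, problem (1) remains NP-complete when all gains are required to be strictly positive.*

*Proof.* Let $\delta=T^2/Q^2$, so that $\delta<T$. In the network above, multiply the power bounds by $1+\delta$ and replace each zero gain by $\delta/\big(K(1+\delta)H\big)$. The added signals have total power at most $\delta$ at any receiver.

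Given an exact assignment, multiply the powers used above by $1+\delta$. These powers satisfy the original conditions with noise $1+\delta$, so they are feasible in the new network.

Conversely, take a feasible solution of the new network. No added signal is decodable, because $\delta<T$, and deleting these signals preserves (1). In particular, (2) holds. For a clause $c$, the sum $R$ of the powers of its uncancelled variables satisfies $1+TR\le p_c\le(1+\delta)Q$. Hence

$$R\le 2+T/Q<3 .$$

One variable $u$ must then be cancelled, so (3) holds, and the other two variables have power at most $1+T/Q<H$. Moreover, (3b) gives $p_c\ge Q$, and (3a) then gives $p_u\ge H$. Declaring true the variables with power at least $H$ yields an exact assignment. ∎

In *multistage IC*, each receiver decodes a sequence of distinct signals that ends with its own. Each signal must meet the threshold $T$ in its turn, and is then removed.

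**Corollary 2.** *For every fixed rational $T>0$, the feasibility problem with multistage IC, bounded powers and nonnegative gains is NP-complete.*

*Proof.* Fixing the decoding sequences leaves linear inequalities, which gives membership in NP. For hardness, it suffices to show that no feasible solution of the network in Theorem 1 has a receiver that cancels two signals.

Suppose that the receiver of $c=\{u,v,w\}$ cancels $u$ first and $v$ second. Every link needs power at least 1 to overcome the noise. The third decoded signal is $w$ or $c$, and the other of the two is still present, so $p_w+p_c\ge2+T$. Thus $J:=1+T(p_w+p_c)\ge(1+T)^2$. Decoding $v$ requires $p_v\ge J$, and decoding $u$ requires

$$p_u\ge J+Tp_v\ge(1+T)^3>H,$$

which violates the power bound. ∎

## 5. NUMERICAL EXAMPLE

For $T=1$, all gains in Theorem 1 are 0 or 1, and the power bounds are $Q=3$ and $H=6$. Under an exact assignment, a clause receiver hears its own signal at power 3 and interferers at powers 6, 1 and 1. It decodes the strongest interferer at SINR $6/(1+3+1+1)=1$, and then its own signal at SINR $3/(1+1+1)=1$.

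Take four variables and the clauses $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3,4\}$. The resulting seven links are feasible, with variable powers $(6,1,1,1)$. Now add the clause $\{2,3,4\}$. Each variable lies in three of the four clauses, so an exact assignment with $s$ true variables would have $3s=4$. The eight links therefore cannot all reach SINR 1.

## 6. CONCLUDING REMARKS

We proved the NP-completeness theorem of [1] by reading a receiver's choice of which interferer to cancel as the choice of the true variable in a clause. For $T=1$, the gains and power bounds all lie in $\{0,1,3,6\}$, so the problem is NP-complete in the strong sense. Interference in the network of Theorem 1 flows only from variable links to clause links, so hardness does not require any two links to disturb each other. As in the reduction of [1], the gains are chosen freely. We make no claim about gains that must arise from a geometric propagation model.
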